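\documentclass[a4paper]{scrartcl}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}
\setlist{noitemsep,topsep=2pt}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\El}{\mathcal{E}_l}
\newcommand{\Ef}{\mathcal{E}_f}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
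\newcommand{\Sig}{\ensuremath{\Sigma^{\mathrm p}_2}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\BMB}{\textsc{Bilevel Matroid Basis Problem}}
\newcommand{\RBMB}{\textsc{Robust Bilevel Matroid Basis Problem}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{The Price of Interval Uncertainty\\ in Bilevel Matroid Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In many bilevel combinatorial problems, a leader and a follower build one solution together. How much harder does such a problem become if the leader knows only an interval for each coefficient of the follower's objective? We study this question in terms of approximation factors when the two players build a basis of a matroid of rank~$r$ and the leader minimizes nonnegative costs. This setting contains the bilevel selection problem and the bilevel minimum spanning tree problem.

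For every matroid, an $\alpha$-approximation algorithm for the problem without uncertainty yields an $O(\alpha\log r)$-approximation algorithm for the robust problem. In particular, the spanning tree version, although \Sig-complete, can be approximated within $O(\log^3 r)$ in polynomial time.

Our main result determines the loss that is caused by the uncertainty alone. For matroids given by rational matrices, the best factor that a randomized polynomial-time algorithm can reach with an exact oracle for the problem without uncertainty is $\Theta(\log r/\log\log r)$, unless the polynomial hierarchy collapses. The upper bound is $(1+o(1))\ln r/\ln\ln r$ and holds for matroids representable over any field. The lower bound is a \Sig-hardness of approximation result.

Both upper bounds depend on the type of uncertainty. Under budgeted uncertainty, a factor $r^{\varepsilon}$ is \Sig-hard for some $\varepsilon>0$. Under discrete uncertainty, the spanning tree version is at least as hard to approximate as minimum label cover.
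\end{abstract}

\section{Introduction}

A \emph{bilevel optimization problem} has two decision makers. The \emph{leader} moves first, and the \emph{follower} answers with a solution that is optimal for his own objective.\footnote{The leader is called ``she'', the follower and the adversary ``he''.} The leader's costs depend on this answer, so she has to predict it. This requires knowledge of the follower's objective, which she will often not have. In the \emph{robust} approach, she is given an uncertainty set of possible objectives, and an \emph{adversary} picks the worst of them after she has moved. We refer to~\cite{BLS23} for a survey of this and related models.

Three types of uncertainty sets appear in this article.
\begin{itemize}
\item Under \emph{interval uncertainty}, each coefficient ranges over its own interval. This is our main subject. All results for it also hold for \emph{discrete uncorrelated uncertainty}, where the intervals are replaced by finite sets.
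\item Under \emph{budgeted uncertainty}, only a given number of coefficients may leave the lower ends of their intervals.
\item Under \emph{discrete uncertainty}, the scenarios are listed in the input.
\end{itemize}

In single-level combinatorial optimization, the first two types are handled by general reductions to the problem without uncertainty. Interval uncertainty requires one call to an algorithm for that problem. Budgeted uncertainty on $n$ items requires $n+1$ calls, and approximation factors are preserved~\cite{BS03}. For bilevel problems, no exact reduction of this generality can be expected: Buchheim, Henke, and Hommelsheim~\cite{BHH21} showed that intervals in the follower's objective can make an NP-equivalent problem \Sig-hard. Such a problem has no compact integer programming formulation unless the polynomial hierarchy collapses~\cite{Woe21}. This leaves open how much accuracy must be given up to get rid of the additional quantifier.

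To understand what uncertainty adds to a bilevel problem, Henke~\cite{Hen25a} studied the bilevel selection problem, in which the players jointly pick a prescribed number of items. Without uncertainty, it is solvable in polynomial time. If the players share items, it is NP-hard under discrete uncertainty. On the other hand, a result developed with Hartmann shows that it can be 2-approximated whenever the adversary's problem can be solved. Henke also points out that this problem and the bilevel minimum spanning tree problem~\cite{BHH22} are instances of one problem on matroids. We call it the \BMB{} and take up her question for this whole family. Throughout, the leader's costs are nonnegative and $r$ is the rank of the matroid.

Our first result is a reduction for all matroids. With at most $n+1$ calls to an $\alpha$-approximation algorithm for the problem without uncertainty, on the same matroid and with the same leader's costs, the problem with interval uncertainty can be approximated within $2\alpha(\lceil\log_2 r\rceil+1)$ (Theorem~\ref{thm_nominal}). The adversary's problem is never solved. For spanning trees in a graph with vertex set~$V$, this gives a polynomial-time $O(\log^3|V|)$-approximation of a \Sig-complete problem (Corollary~\ref{cor_tree} and Theorem~\ref{thm_tree_hard}). The best published factor we know of is $|V|-1$, for the problem without uncertainty~\cite{BHH22}.

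Our main result identifies the unavoidable loss. For matroids given by rational matrices, the problem without uncertainty is NP-equivalent, so an exact solver for it is the same as an NP oracle. With such an oracle, a randomized scenario generation method reaches the factor
\[
(1+o(1))\,\frac{\ln r}{\ln\ln r}
\]
in expected polynomial time, for matroids representable over any field (Theorem~\ref{thm_upper}). For matroids given by rational matrices, a small constant multiple of this factor is already \Sig-hard (Theorem~\ref{thm_lower}). So for this class, unless the polynomial hierarchy collapses, the price of interval uncertainty is $\Theta(\log r/\log\log r)$.

The other two types of uncertainty behave differently. Budgeted uncertainty forces a polynomial loss for the same class (Theorem~\ref{thm_budget}). Discrete uncertainty, which is the mildest type for exact solution~\cite{BHH21}, rules out a polylogarithmic approximation for spanning trees in polynomial time, unless NP has quasipolynomial-time algorithms (Theorem~\ref{thm_discrete}).

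Most related work concerns exact complexity. The robust bilevel continuous knapsack problem is treated in~\cite{BH22}, and the thesis~\cite{Hen25b} studies it together with selection and spanning trees. Bilevel independent set and matching problems in which the players build a common solution are classified in~\cite{Mul26,Buc26}, and \cite{GOW26} gives a framework for proving \Sig-completeness. Our cost thresholds adapt the analysis of uniform prices in the Stackelberg minimum spanning tree game by Cardinal et al.~\cite{Car11}. Shrinking a set of candidates by sampling with an NP oracle goes back to~\cite{Bsh96,Cai07}, and the use of code-like structures for \Sig-hardness of approximation to Umans~\cite{Uma99}. The two main new ingredients are a rank inequality for several leader's solutions (Lemma~\ref{lem_several}) and a layered secret sharing construction (Section~\ref{sec_lower}).

Section~\ref{sec_nominal} treats the problem without uncertainty, and Section~\ref{sec_robust} defines the robust problem. Section~\ref{sec_adversary} describes what the adversary can achieve with intervals. Section~\ref{sec_leader} contains the two algorithms and the lower bound. Section~\ref{sec_other} deals with budgeted and discrete uncertainty, and Section~\ref{sec_conclusion} lists open questions.

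\section{The Bilevel Matroid Basis Problem Without Uncertainty}\label{sec_nominal}

\subsection{Problem Definition}

Let $M$ be a matroid of rank $r\ge2$ on a set $\E=\El\cup\Ef$ of $n$ items, with rank function $\rk$ and closure operator $\cl$. The leader's items $\El$ and the follower's items $\Ef$ may overlap. We assume that the input, for example a graph or a matrix, allows us to test independence in polynomial time. Given costs $c\colon\E\to\Q_{\ge0}$ and $d\colon\Ef\to\Q$, the \BMB{} is
\begin{equation}\tag{BMBP}\label{eq_BMBP}
\begin{aligned}
\min_{X\subseteq\El}~&c(X\cup Y)\\
\text{s.t. }&Y\in\argmin\{d(Y')\mid Y'\subseteq\Ef\setminus X,\ X\cup Y'\text{ is a basis of }M\}.
\end{aligned}
\end{equation}
A set $X\subseteq\El$ is \emph{feasible} if it is independent and $X\cup\Ef$ spans~$M$. Uniform matroids give the bilevel selection problem. Graphic matroids give the bilevel minimum spanning tree problem, which is NP-hard~\cite{BHH22}.

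For a linear order $\prec$ on $\Ef$ and any set $Z\subseteq\El$, the greedy algorithm in the contraction $M/Z$ returns
\[
Y^\prec(Z):=\{e\in\Ef\mid e\notin\cl(Z\cup\{f\in\Ef\mid f\prec e\})\}.
\]
The optimal responses to a feasible $X$ are exactly the sets $Y^\prec(X)$ for the orders $\prec$ along which $d$ is nondecreasing. Every order is the unique such order for a suitable $d$, so we may specify an instance by an order.

\begin{remark}\label{rem_union}
The set $Y^\prec(Z)$ depends only on $\cl(Z)$. If $Z\cup\Ef$ spans $M$, then every maximal independent subset of $Z$ is feasible, costs at most $c(Z)$, and has the same greedy responses as $Z$. We may therefore output dependent sets, such as unions of feasible solutions.
\end{remark}

\subsection{An Approximation Algorithm for Spanning Trees}

The following algorithm will serve as a subroutine. Its analysis follows the girth argument for online Steiner forests in~\cite{AAB04}. We use that a multigraph with cyclomatic number $\mu\ge1$ and nonnegative edge lengths of sum $\lambda$ has a cycle of length $O(\lambda\log(\mu+1)/\mu)$. This is proved in~\cite{BS02} for unit lengths and extends by subdividing edges.

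\begin{lemma}\label{lem_tree}
For the graphic matroid of a connected multigraph with vertex set $V$, problem~\eqref{eq_BMBP} can be approximated within $O(\log^2|V|)$ in polynomial time.
\end{lemma}

\begin{proof}
Let $f_1\prec f_2\prec\cdots$ be the follower's order. By a shortest path computation, find a cheapest set $P_i\subseteq\El$ with $f_i\in\cl(P_i\cup\{f_1,\dots,f_{i-1}\})$. Put $\delta_i:=c(P_i)$, or $\delta_i:=\infty$ if there is no such set. Let $Z_0\subseteq\El$ be a cheapest set such that $Z_0\cup\Ef$ is spanning. We output the union $Z$ of $Z_0$ and all $P_i$ with $\delta_i\le c(f_i)$. The corresponding edges $f_i$ are not in $Y^\prec(Z)$, so
\[
c(Z)+c(Y^\prec(Z))\le c(Z_0)+\sum_i\min\{\delta_i,c(f_i)\}\le c(X^*)+c(Y^*)+\sum_{i\in J}\delta_i ,
\]
where $(X^*,Y^*)$ is optimal and $J:=\{i\mid f_i\notin Y^*,\ \delta_i>0\}$. The edges with $\delta_i>0$ form a forest, so $|J|<|V|$.

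Let $\delta$ be the $j$-th largest of the values $\delta_i$, $i\in J$. Start with the forest $X^*$ with lengths $c$. For $i=1,2,\dots$, add a copy of $f_i$ of length zero if its ends currently have distance at least $\delta$. Every cycle of the resulting multigraph has length at least $\delta$. After step $i$, the components are those of $X^*\cup\{f_1,\dots,f_i\}$. For $i\in J$, the ends of $f_i$ are thus connected before step $i$, at distance at least $\delta_i$. Hence at least $j$ added edges close a cycle, and $\delta=O(c(X^*)\log(j+1)/j)$. Summing over $j$ proves the claim.
\end{proof}

\section{Definition of the Robust Bilevel Matroid Basis Problem}\label{sec_robust}

Now $d$ is only known to lie in a set $\U\subseteq\mathbb{R}^{\Ef}$. Call a linear order on $\Ef$ \emph{admissible} if some $d\in\U$ is nondecreasing along it. For $Z\subseteq\El$, let
\[
F(Z):=\max\{c(Y^\prec(Z))\mid{\prec}\text{ admissible}\},\qquad\val(Z):=c(Z)+F(Z).
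\]
The \RBMB{} is
\begin{equation}\tag{RBMBP}\label{eq_RBMBP}
\OPT:=\min\{\val(X)\mid X\subseteq\El\text{ feasible}\}.
\end{equation}
This is the pessimistic setting, in which the follower breaks ties against the leader. The optimistic setting is covered by Remark~\ref{rem_ties}. In Sections~\ref{sec_adversary} and~\ref{sec_leader}, we have $\U=\prod_{e\in\Ef}[d^-(e),d^+(e)]$ with rational endpoints.

\section{The Adversary's Problem}\label{sec_adversary}

\subsection{Attainable Sets}

Fix a linear order $<$ on $\Ef$ along which $d^-$ is nondecreasing, and write $I_{<e}:=\{f\in I\mid f<e\}$. The items in
\[
L(e):=\{f\in\Ef\mid d^+(f)<d^-(e)\}
\]
precede $e$ in every admissible order. Note that $L(f)\subseteq L(e)$ for $f<e$. For $I\subseteq\Ef$ and $Z\subseteq\El$, define
\[
I[Z]:=\{e\in I\mid e\notin\cl(Z\cup L(e)\cup I_{<e})\}.
\]
We call $I$ \emph{attainable} for $Z$ if $I[Z]=I$. In this case, $I$ is independent, and every subset of $I$ is attainable for every subset of $Z$.

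The \emph{extreme scenario} $d_I$ equals $d^-$ on $I$ and $d^+$ elsewhere. Let $\prec_I$ sort by $d_I$, with ties broken first in favor of $I$ and then by $<$. Extreme scenarios are a standard tool for interval data; see~\cite{YKP01} for spanning trees.

\begin{lemma}\label{lem_attain}
We have $I[Z]\subseteq Y^{\prec_I}(Z)$ for all $I\subseteq\Ef$, and $Y^\prec(Z)$ is attainable for $Z$ whenever $\prec$ is admissible. Consequently, $F(Z)=\max\{c(I)\mid I\text{ is attainable for }Z\}$.
\end{lemma}

\begin{proof}
All predecessors of $e\in I$ in $\prec_I$ lie in $L(e)\cup I_{<e}$, which gives the first claim. Let $Y=Y^\prec(Z)$ and $e\in Y$. Each item of $L(e)$ precedes $e$ and is therefore spanned by $Z$ and the items of $Y$ that precede $e$. Hence $Z\cup L(e)\cup Y_{<e}\subseteq\cl(Z\cup(Y\setminus\{e\}))$. This closure does not contain $e$, because $Y$ is independent in $M/Z$.
\end{proof}

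\begin{remark}\label{rem_ties}
The optimistic problem for $\U$ has the same objective function as the pessimistic problem for $\U+\varepsilon c$, where $\varepsilon>0$ and $\varepsilon\max c$ is smaller than every positive difference of two endpoints. Indeed, an optimistic follower sorts lexicographically by $(d,c)$. This order respects the sets $L(e)$ of the shifted intervals, so his response is attainable for them by the proof above. Conversely, sorting by $d_I+\varepsilon c$ is the same as sorting by $(d_I,c)$. In our hardness proofs for intervals, no left endpoint equals a right endpoint, so the shift changes no set $L(e)$.

In both settings, an extreme scenario is a worst case. Hence a discrete uncorrelated uncertainty set can be replaced by its convex hull, as was shown for selection in~\cite{Hen25a}.
\end{remark}

\subsection{Counting Items}

An adversary who only wants many items of a set $H$ in the response should use $d_H$, whatever the leader has done. We need this in a slightly more general form. Write $\rk(A\mid B):=\rk(A\cup B)-\rk(B)$.

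\begin{lemma}\label{lem_count}
Let $Z\subseteq\El$ and $H=\{e_1<\dots<e_p\}\subseteq\Ef$. In any matroid that has $M$ as a restriction, let $\emptyset=A_0\subseteq A_1\subseteq\dots\subseteq A_p$ satisfy $A_i\subseteq\cl(\{e_1,\dots,e_i\})$. Then
\[
\sum_{i=1}^p\rk(A_i\mid Z\cup L(e_i)\cup A_{i-1})\le|H[Z]|.
\]
In particular, $|I\cap H|\le|H[Z]|$ for every set $I$ that is attainable for $Z$.
\end{lemma}

\begin{proof}
Put $L_i:=Z\cup L(e_i)$, $E_i:=\{e_1,\dots,e_i\}$, $a_i:=\rk(E_i\mid L_i\cup A_i)$, and $a_0:=0$. Computing $\rk(E_i\mid L_i\cup A_{i-1})$ in two ways gives
\[
\rk(A_i\mid L_i\cup A_{i-1})+a_i=\rk(E_{i-1}\mid L_i\cup A_{i-1})+\rk(\{e_i\}\mid L_i\cup E_{i-1}).
\]
The first term on the right is at most $a_{i-1}$, by submodularity and because the sets $L_i$ increase. The second term is $1$ if $e_i\in H[Z]$ and $0$ otherwise. Summing over $i$ and using $a_p\ge0$ proves the inequality. For the last claim, take $A_i=I\cap E_i$.
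\end{proof}

\subsection{Comparing Several Leader's Solutions}

Suppose that we have several leader's solutions and that the adversary prepares an attainable set against all but one of them. The remaining solution may destroy a part of this set. The next lemma shows that the destroyed parts are small on average, since together they obey the bound that Lemma~\ref{lem_count} gives for one set.

\begin{lemma}\label{lem_several}
Let $M$ be representable over some field, let $X_0,\dots,X_q\subseteq\El$, and let $H\subseteq\Ef$. For $j=1,\dots,q$, let $I^j\subseteq H$ be attainable for $Z_j:=\bigcup_{i\in\{0,\dots,q\}\setminus\{j\}}X_i$. Then
\[
\sum_{j=1}^q\bigl|I^j\setminus I^j[X_j]\bigr|\le|H[X_0]|.
\]
\end{lemma}

\begin{proof}
Identify the items with vectors. Consider a pair $(j,e)$ with $e\in I^j\setminus I^j[X_j]$. Since $e\in\spn(X_j\cup L(e)\cup I^j_{<e})$, there is a vector
\[
v_{j,e}\in\bigl(e+\spn(I^j_{<e})\bigr)\cap\spn(X_j\cup L(e)).
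\]
Let $W:=\spn(Z_j\cup L(e)\cup I^j_{<e})$. As $I^j$ is attainable for $Z_j$, we have $e\notin W$ and hence $v_{j,e}\notin W$. On the other hand, $W$ contains $X_0\cup L(e)$ and the vector $v_{i,f}$ of every other pair $(i,f)$ with $f\le e$. For $i\ne j$, this follows from $v_{i,f}\in\spn(X_i\cup L(f))$. For $i=j$, we have $f<e$ and $v_{j,f}\in\spn(I^j_{<e})$.

Apply Lemma~\ref{lem_count} with $Z=X_0$ and with $A_i$ the set of all vectors $v_{j,f}$ with $f\le e_i$. By the preceding paragraph, the $i$-th summand equals the number of pairs of the form $(j,e_i)$.
\end{proof}

\section{The Robust Leader's Problem}\label{sec_leader}

For $\theta\ge0$, let $H_\theta:=\{e\in\Ef\mid c(e)>\theta\}$. There are at most $n+1$ different \emph{threshold sets} of this form. Both algorithms start from their extreme scenarios.

\subsection{A Reduction to the Problem Without Uncertainty}

\begin{theorem}\label{thm_nominal}
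For every matroid, the \RBMB{} with interval uncertainty can be approximated within $2\alpha(\lceil\log_2r\rceil+1)$ in polynomial time, using at most $n+1$ calls to an $\alpha$-approximation algorithm for~\eqref{eq_BMBP} with the same $M$, $\El$, $\Ef$, and $c$.
\end{theorem}

\begin{proof}
For every threshold set $H$, compute an $\alpha$-approximate solution $X_H$ for the follower's order $\prec_H$. This order is admissible, so the corresponding optimal value is at most $\OPT$. By Lemma~\ref{lem_attain},
\[
T:=\max_H\bigl(c(X_H)+c(H[X_H])\bigr)\le\alpha\,\OPT.
\]
Let $K:=\lceil\log_2r\rceil$. For $i=0,\dots,K$, let $\theta_i:=T/2^i$ and let $X_i$ be the solution computed for $H_{\theta_i}$. We output $Z:=X_0\cup\dots\cup X_K$; see Remark~\ref{rem_union}.

Let $I$ be attainable for $Z$. Then $I$ is attainable for each $X_i$, and Lemma~\ref{lem_count} gives $|I\cap H_{\theta_i}|\le|H_{\theta_i}[X_i]|$. The set $H_T[X_0]$ is empty, because it costs at most $T$ while each of its items would cost more. So no item of $I$ costs more than $T$. For $i\ge1$, the items of $I$ with costs in $(\theta_i,\theta_{i-1}]$ together cost at most
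\[
2\theta_i\,|H_{\theta_i}[X_i]|\le2c(H_{\theta_i}[X_i])\le2T-c(X_i).
\]
The remaining items cost at most $r\theta_K\le T$ in total. Since $c(X_0)\le T$, we obtain $c(Z)+c(I)\le(2K+2)T$.
\end{proof}

Together with Lemma~\ref{lem_tree}, this implies:

\begin{corollary}\label{cor_tree}
For the graphic matroid of a connected multigraph with vertex set $V$, problem~\eqref{eq_RBMBP} with interval uncertainty can be approximated within $O(\log^3|V|)$ in polynomial time.
\end{corollary}

The exact problem lies on the second level already in this case. The adversary's part of the following reduction is modeled on the set cover reduction in~\cite{Car11}.

\begin{theorem}\label{thm_tree_hard}
For graphic matroids, the decision version of~\eqref{eq_RBMBP} with interval uncertainty is \Sig-complete.
\end{theorem}

\begin{proof}
Membership follows from Lemma~\ref{lem_attain}. For a formula $\varphi(x,y)$ in conjunctive normal form with $x,y\in\{0,1\}^\ell$ and nonempty clauses, it is \Sig-hard to decide whether $\varphi(x,\cdot)$ is unsatisfiable for some $x$~\cite{Sto76}. Add the clauses $y_i\vee\bar y_i$. Let $m$ be the resulting number of clauses, and let $B:=5\ell+m$.

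The vertices are a root $o$, the $4\ell$ literals, the clauses, and $b_1,\dots,b_\ell$. For each $i$, the leader owns the paths $o,x_i,b_i$ and $o,\bar x_i,b_i$, with cost $B$ per edge. The follower owns the following edges, where $z$ ranges over the literals and $C$ over the clauses.
\begin{center}
\begin{tabular}{lcc}
edges & cost $c$ & interval\\\hline
$\{o,b_i\}$ & $(2\ell+1)B$ & $[0,1]$\\
$\{o,z\}$, and $\{C,z\}$ for $z\in C$ & $1$ & $[2,7]$\\
$\{o,C\}$ & $0$ & $[3,4]$\\
a second copy of $\{o,z\}$ & $2$ & $[5,6]$
\end{tabular}
\end{center}
We ask whether $\OPT<(2\ell+1)B$. A solution $X$ below this value must connect $o$ to every $b_i$, so it consists of exactly one path for each $i$. Let $x$ be the assignment that makes the literals on these paths true. Contracting $X$ merges them with $o$ and leaves $3\ell$ other literals. For a set $A$ of those, let $m(A)$ count the clauses that contain a literal of $A$ or a true $x$-literal.

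Let $I$ be attainable for $X$, and let $A$ be the set of remaining literals that are touched by its edges of cost~$1$. These edges form a forest after the contraction, so there are at most $|A|+m(A)$ of them. Together with the edges of cost~$0$, they connect $A$ to $o$, so $I$ has at most $3\ell-|A|$ edges of cost~$2$. Conversely, for every $A$, an attainable set reaches both numbers: join $A$ to $o$ by edges of cost~$1$, attach each counted clause to one of the literals responsible for it, and join the other remaining literals to $o$ by edges of cost~$2$. Thus $F(X)=6\ell+\max_A(m(A)-|A|)$.

Adding a literal of an uncounted clause does not decrease $m(A)-|A|$, so we may assume $m(A)=m$. Then $|A|\ge\ell$, and equality is possible if and only if $\varphi(x,\cdot)$ is satisfiable. Hence $F(X)<B$ if and only if $\varphi(x,\cdot)$ is unsatisfiable.
\end{proof}

\subsection{Randomized Scenario Generation}

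The proof of Theorem~\ref{thm_nominal} splits the costs into ranges of ratio~$2$ and pays $O(T)$ for each range. We now use ranges of a larger ratio $R$, of which only $\lceil\log r/\log R\rceil$ are needed, and still pay about $T$ for each. Counting items is then too coarse, and further scenarios have to be generated. Algorithm~\ref{alg_generation} finds them by letting the adversary attack the union of several random solutions of the current relaxation.

\begin{algorithm}
\caption{Scenario generation for a target value $T$}\label{alg_generation}
\Input{an instance with interval uncertainty, a number $T\ge0$, integers $R,q\ge2$}
\Output{a solution of value at most $(q+\beta)T$, or the statement ``$\OPT>T$''}
$K:=\lceil\log r/\log R\rceil$, \ $\beta:=K+1+2KR/q$\;
$\theta_i:=T/R^i$ for $0\le i\le K$, \ $W_i:=H_{\theta_i}\setminus H_{\theta_{i-1}}$ for $1\le i\le K$\;
$\cD:=$ the family of all threshold sets\;
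\While{$\cX:=\{X\text{ feasible}\mid c(X)+c(Y^{\prec_J}(X))\le T\text{ for all }J\in\cD\}$ is nonempty}{
draw $X_0,\dots,X_{q-1}$ independently and uniformly from $\cX$\;
$Z:=X_0\cup\dots\cup X_{q-1}$\;
$I(Z):=$ the lexicographically first set of maximum cost that is attainable for $Z$\;
\lIf{$c(I(Z))\le\beta T$}{\Return{a maximal independent subset of $Z$}}
$\cD:=\cD\cup\{I(Z)\cap W_1,\dots,I(Z)\cap W_K\}$\;
}
\Return{``$\OPT>T$''}
\end{algorithm}

\begin{lemma}\label{lem_rounds}
The output of Algorithm~\ref{alg_generation} is always correct. If $M$ is representable over some field, the probability of more than $s$ iterations is at most $2^{n-s}$.
\end{lemma}

\begin{proof}
Every solution of value at most $T$ stays in $\cX$, so the final statement is correct. A returned solution has value at most $c(Z)+F(Z)\le(q+\beta)T$.

Fix an iteration and its set $\cX$. For the analysis, draw one more solution $X_q$ from $\cX$. For $j=1,\dots,q$, define $Z_j$ as in Lemma~\ref{lem_several}, so that $Z_q=Z$. Put
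\[
J^j_i:=I(Z_j)\cap W_i,\qquad\Delta_j:=\sum_{i=1}^Kc\bigl(J^j_i\setminus J^j_i[X_j]\bigr).
\]
Since $X_0\in\cX$, Lemma~\ref{lem_attain} gives $c(H_{\theta_i}[X_0])\le T$ for all $i$. Applying Lemma~\ref{lem_several} to the sets $J^1_i,\dots,J^q_i\subseteq H_{\theta_i}$ for each $i$ yields
\begin{equation}\label{eq_loss}
\sum_{j=1}^q\Delta_j\le\sum_{i=1}^KR\,\theta_i\,|H_{\theta_i}[X_0]|\le KRT.
\end{equation}

Call $j$ \emph{bad} if $c(I(Z_j))>\beta T$ and $c(J^j_i[X_j])\le T$ for all $i$. The set $I(Z_j)$ is attainable for $X_0$, and $H_T[X_0]=\emptyset$. By Lemma~\ref{lem_count}, no item of $I(Z_j)$ costs more than $T$. Its items outside $W_1\cup\dots\cup W_K$ therefore cost at most $r\theta_K\le T$ in total. For a bad $j$, we get $\beta T<(K+1)T+\Delta_j$, that is, $\Delta_j>2KRT/q$. By~\eqref{eq_loss}, at most $q/2$ indices are bad. All pairs $(Z_j,X_j)$ have the same distribution, so $q$ is bad with probability at most $1/2$.

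If the iteration does not return and $X_q$ remains in $\cX$ after the update of $\cD$, then $q$ is bad by Lemma~\ref{lem_attain}. Regard $\cX$ as empty once the algorithm has stopped. Since $X_q$ is uniform and independent of $Z$, each iteration at least halves $|\cX|$ in expectation. Initially $|\cX|\le2^n$, and Markov's inequality finishes the proof.
\end{proof}

\begin{theorem}\label{thm_upper}
For matroids that are representable over some field, the \RBMB{} with interval uncertainty can be approximated within $(1+o(1))\ln r/\ln\ln r$ by a zero-error randomized algorithm with an NP oracle in expected polynomial time. The representation need not be known.
\end{theorem}

\begin{proof}
Instances of bounded rank can be solved by enumeration, so let $r$ be large. With $\lambda:=\ln r$, choose $R:=\lceil\lambda/\ln^3\lambda\rceil$ and $q:=\lceil\lambda/\ln^2\lambda\rceil$. Then $K=(1+o(1))\lambda/\ln\lambda$, $R=o(q)$, and $q=o(K)$. Hence $q+\beta=(1+o(1))\lambda/\ln\lambda$.

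Membership in $\cX$ and attainability can be tested in polynomial time. An NP oracle therefore allows us to test whether $\cX$ is empty and to compute $I(Z)$. It also allows us to sample exactly uniformly from the witnesses of any NP relation in expected polynomial time~\cite{BGP00}. By Lemma~\ref{lem_rounds}, Algorithm~\ref{alg_generation} runs in expected polynomial time.

Scale $c$ to integers. Maintain integers $T^-<T^+$ with $\OPT>T^-$ and a solution of value at most $(q+\beta)T^+$, starting from $T^-=-1$, $T^+=c(\E)$, and any feasible solution. Binary search with Algorithm~\ref{alg_generation} ends with $T^+=T^-+1\le\OPT$.
\end{proof}

\subsection{A Matching Lower Bound}\label{sec_lower}

\begin{theorem}\label{thm_lower}
There is a constant $\varepsilon>0$ such that the \RBMB{} with interval uncertainty is \Sig-hard to approximate within $\varepsilon\ln r/\ln\ln r$, for matroids given by rational matrices and with $\El\cap\Ef=\emptyset$.
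\end{theorem}

This means that the corresponding gap problem is \Sig-hard under deterministic polynomial-time reductions. Since $\val(X)$ can be computed with an NP oracle, an algorithm as in Theorem~\ref{thm_upper} with this factor would imply $\Sig=\mathrm{ZPP}^{\mathrm{NP}}$, and the polynomial hierarchy would collapse.

We reduce from the \Sig-complete problem used in Theorem~\ref{thm_tree_hard}. A formula $\varphi(x,y)$ with $x,y\in\{0,1\}^\ell$ is a \emph{yes-instance} if $\varphi(x,\cdot)$ is unsatisfiable for some $x$. After adding unused variables, we may assume that $\ell$ is large and that $\varphi$ has size polynomial in $\ell$. We write $[t]:=\{1,\dots,t\}$.

The instance will consist of $k$ layers, each worth about $1$ to the adversary. In a no-instance, he can collect all layers unless the leader spends more than $k/2$. In a yes-instance, the leader can spend $1$ and ensure that collecting a noticeable part of one layer makes all later layers almost worthless. Each layer has to be $k^{O(1)}$ times larger than the next, which allows $k=\Theta(\log r/\log\log r)$. The two lemmas below serve to make this growth factor independent of $\ell$.

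We use three known results.
\begin{enumerate}[label=(T\arabic*)]
\item Given $N$ distinct points in $\F^2$, for a finite field $\F$, all polynomials of degree less than $\ell$ whose graphs contain more than $\sqrt{\ell N}$ of the points can be listed in time polynomial in $N$, $\ell$, and $|\F|$~\cite{GS99}.
\item There are a constant $\varepsilon_0>0$ and a polynomial-time algorithm that turns a satisfiable Boolean circuit into a 3-CNF formula on the inputs of the circuit and further variables, with the following properties. Every accepted input extends to a satisfying assignment. If an input differs from every accepted input in at least a fraction $\eta$ of the bits, then each extension violates at least a fraction $\varepsilon_0\eta$ of the clauses. This is a PCP of proximity, or assignment tester~\cite{Ben06,Din07}.
\item There is a constant $d_0\ge4$ such that, for any number of vertices, one can construct in polynomial time a $d_0$-regular multigraph whose normalized adjacency matrix has all but one of its eigenvalues in $[-\frac12,\frac12]$; see~\cite{HLW06,Din07}. In such an \emph{expander}, a set $A$ of at most half of the vertices has at least $|A|$ outgoing edges. By the expander mixing lemma, if no walk of length $i$ joins two vertex sets, then the product of their densities is at most $4^{-i}$.
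\end{enumerate}

\subsubsection{Conflict Systems}

A \emph{conflict system} consists of a set $P$ of \emph{tokens}, a set $\cV$ of Boolean variables, and a list $\cC$ of \emph{conflicts}. A \emph{literal} is a pair $(v,b)\in\cV\times\{0,1\}$, and it is true under an assignment $\tau$ if $\tau(v)=b$. A conflict is a nonempty set of at most three tokens and literals. A set $Q\subseteq P$ and an assignment $\tau$ \emph{trigger} a conflict if all its tokens are in $Q$ and all its literals are true.

\begin{lemma}\label{lem_conflict}
There is a constant $D$ such that, given $\varphi$ and an integer $2\le k\le\ell$, one can compute in polynomial time a conflict system, an integer $m\ge1$, and a number $\delta\in(0,1]$ with $\delta=\Omega(1/k)$ as follows. Every token occurs in a conflict, every variable has between $1$ and $D$ occurrences, and:
\begin{enumerate}[label=(\alph*)]
\item In a yes-instance, there is a set $Q$ of $m$ tokens that triggers at least $\delta|\cC|$ conflicts with every assignment.
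\item In a no-instance, for every set $Q$ of at most $km$ tokens there is an assignment with which it triggers no conflict.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the following counting fact. Suppose that a set of size at most $b$ has a family of subsets of size at least $a>0$ whose pairwise intersections have size at most $a/s$, where $s=2b/a$ is an integer. Then the family has fewer than $s$ members, because $s$ members would cover at least $sa-\binom s2a/s>b$ elements.

\emph{Encoding the strings $x$.}
Let $q$ be the power of two with $256k\le q<512k$. Let $\F$ be the smallest extension of $\F_q$ with $|\F|\ge q^2\ell$, and let $\Tr\colon\F\to\F_q$ be the trace. Put $P:=\F\times\F\times\F_q$ and $m:=|\F|^2$. For $x\in\{0,1\}^\ell$, let $p_x$ be the polynomial with coefficient vector $x$, and let
\[
Q_x:=\{(\xi,\lambda,\Tr(\lambda p_x(\xi)))\mid\xi,\lambda\in\F\}.
\]
These sets have size $m$, and two of them share at most $(\ell/|\F|+1/q)m\le2m/q$ tokens. For $S\subseteq P$ with $|S|\le km$, let $\mathcal L(S):=\{x\mid|Q_x\cap S|\ge m/2\}$. The counting fact gives $|\mathcal L(S)|<4k$.

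We claim that $\mathcal L(S)$ can be computed in polynomial time. Let $S_\xi$ consist of the tokens of $S$ with first entry $\xi$. Discard all $\xi$ with $|S_\xi|>8k|\F|$; there are at most $|\F|/8$ of them. For each other $\xi$, mark all points $(\xi,\eta)\in\F^2$ for which $S_\xi$ contains at least $|\F|/4$ of the tokens $(\xi,\lambda,\Tr(\lambda\eta))$, $\lambda\in\F$. The token sets for two values of $\eta$ share $|\F|/q$ elements, so by the counting fact fewer than $64k$ points are marked for each $\xi$. If $x\in\mathcal L(S)$, then $|Q_x\cap S_\xi|\ge|\F|/4$ for at least a third of all $\xi$. The graph of $p_x$ then contains more than $|\F|/5>\sqrt{64k\ell|\F|}$ marked points, and (T1) proves the claim.

\emph{Defining the conflicts.}
Build a circuit whose input consists of bits $(v_p)_{p\in P}$, describing a set $S\subseteq P$, and of strings $y^1,\dots,y^{4k}\in\{0,1\}^\ell$. These are at most $2qm$ bits. The circuit accepts if $|S|\le km$ and every $x\in\mathcal L(S)$ satisfies $\varphi(x,y^i)=1$ for some $i$. In particular, it accepts if $S=\emptyset$. Apply (T2). For each clause, form the conflict that is triggered exactly when the clause is violated. For each token $p$, form the conflict $\{p,(v_p,0)\}$. Repeat the two lists so that each accounts for half of all conflicts.

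In a no-instance, let $|Q|\le km$. The set $S=Q$ is accepted with suitable strings $y^i$, and a satisfying extension triggers no conflict. In a yes-instance, let $\varphi(x,\cdot)$ be unsatisfiable and $Q:=Q_x$. Consider any assignment and its set $S$. If $|Q\setminus S|\ge m/4$, then at least a fraction $1/(4q)$ of the token conflicts is triggered. Otherwise, $S$ differs from the set $S'$ of any accepted input in at least $m/4$ tokens, because $x\notin\mathcal L(S')$. Then at least a fraction $\varepsilon_0/(8q)$ of the clause conflicts is triggered.

\emph{Bounding the occurrences.}
As in~\cite{PY91}, replace every occurrence of a variable by a copy of its own, and delete variables without occurrences. Connect the copies of each variable by an expander. For each edge $\{v',v''\}$ that is not a loop, add the conflicts $\{(v',0),(v'',1)\}$ and $\{(v',1),(v'',0)\}$. The list grows by a constant factor, each variable has at most $D:=2d_0+1$ occurrences, and (b) is preserved.

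For any assignment, the number of triggered new conflicts is at least the number of copies that disagree with the majority value of their variable. Each such copy affects only one old conflict. So the assignment triggers at least as many conflicts as the majority assignment did in the old system. This preserves (a) with $\delta=\Omega(1/q)$.
\end{proof}

\subsubsection{From Conflicts to Linear Forms}

We next translate a conflict system into a linear secret sharing scheme, using polynomial interpolation as in~\cite{Sha79} and blocks along an expander as in~\cite{AEL95}. Consider homogeneous linear forms over $\Q$ in \emph{secret} indeterminates $s_1,\dots,s_\sigma$ and further \emph{auxiliary} indeterminates. A set of forms \emph{reveals} the secret if its span contains $s_1,\dots,s_\sigma$. It \emph{hides} the secret if, for all values of $s_1,\dots,s_\sigma$, the auxiliary indeterminates have values for which all its forms vanish.

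\begin{lemma}\label{lem_forms}
Given $\varphi$ and $2\le k\le\ell$, one can compute in polynomial time positive integers $m,\sigma,w$, a set $P$ of tokens, a set $\cG$ of \emph{groups}, a set $\Lambda$ of \emph{labels}, a nonempty list $\Phi(p)$ of forms for every token $p$, and a list $\Phi(g,a)$ of $w$ forms for every group $g$ and label $a$. The numbers $w$, $|\Lambda|$, and $|\cG|/\sigma$ are at most $k^{O(1)}$, and:
\begin{enumerate}[label=(\alph*)]
\item In a yes-instance, there is a set $Q$ of $m$ tokens such that, for every $\cG'\subseteq\cG$ with $|\cG'|\ge|\cG|/k$ and every $a\colon\cG'\to\Lambda$, the lists $\Phi(p)$, $p\in Q$, and $\Phi(g,a(g))$, $g\in\cG'$, together reveal the secret.
\item In a no-instance, for every set $Q$ of at most $km$ tokens there is a map $a\colon\cG\to\Lambda$ such that the lists $\Phi(p)$, $p\in Q$, and $\Phi(g,a(g))$, $g\in\cG$, together hide the secret.
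\end{enumerate}
\end{lemma}

\begin{proof}
Take the conflict system of Lemma~\ref{lem_conflict} and put $\sigma:=\lceil\delta|\cC|/2\rceil$. Associate the form $\sum_{j\in[\sigma]}i^{j-1}s_j$ with the $i$-th conflict. Any $\sigma$ of these forms reveal the secret. We \emph{split} the form of each conflict into one summand for each member of the conflict, where all summands but one are new auxiliary indeterminates. For any value of the form and any chosen member, these indeterminates can be set so that the summands of all other members vanish. Let $\Phi(p)$ consist of all summands of the token $p$.

Take an expander on $\cV$ and the smallest $i$ with $2k\cdot4^{-i}\le\delta/(6D)$. Put $t:=d_0^i=k^{O(1)}$. The \emph{block} of $v\in\cV$ is the list $v_1,\dots,v_t$ of the endpoints of all walks of length $i$ from $v$. By (T3), any $|\cV|/(2k)$ or more blocks contain all but at most $\delta|\cV|/(6D)$ variables. Since $|\cV|\le3|\cC|$, the missing variables occur in at most $\delta|\cC|/2$ conflicts.

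Choose a prime $\pi$ between $2kt$ and $4kt$. For $\xi\in[\pi]$, let $\gamma_\xi\in\{0,\dots,\pi-1\}^t$ be the vector of the residues of $\xi^0,\dots,\xi^{t-1}$. Any $t$ of these vectors are linearly independent modulo $\pi$, and hence over $\Q$. Put
\[
\cG:=\cV\times[\pi],\qquad\Lambda:=\{0,\dots,t\pi\},\qquad w:=Dt.
\]
The size bounds hold, as $|\cG|\le3\pi|\cC|\le6\pi\sigma/\delta$.

For each $v\in\cV$, each $j\in[t]$, and each summand $z$ of a literal $(v_j,b)$, create a vector $f$ of $t$ forms. Its $j$-th entry is $(1-b)z$, and its other entries are new auxiliary indeterminates. For all $\xi\in[\pi]$ and $a\in\Lambda$, put the form
\[
\langle\gamma_\xi,f\rangle-az
\]
into $\Phi((v,\xi),a)$. Fill these lists up to length $w$ with zero forms.

(a) Let $Q$ be as in Lemma~\ref{lem_conflict}(a). The variables $v$ for which $\cG'$ has fewer than $t$ groups $(v,\xi)$ account for at most $t|\cV|\le|\cG|/(2k)$ groups of $\cG'$. So at least $|\cV|/(2k)$ variables $v$ have $t$ groups in $\cG'$. Fix such a $v$ and $t$ of its groups. There is a vector $\kappa\in\Q^t$ with $\langle\gamma_\xi,\kappa\rangle=a(v,\xi)$ for these groups. For each $z$ and $f$ as above, the available forms are $\langle\gamma_\xi,f-z\kappa\rangle$. They span all entries of $f-z\kappa$, including $(1-b-\kappa_j)z$. For each $j$, the factor $1-b-\kappa_j$ is nonzero for at least one $b\in\{0,1\}$.

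Thus every variable in one of these blocks has a literal all of whose summands are in the span. Choose an assignment that makes such a literal true for each of these variables. With $Q$, it triggers at least $\delta|\cC|$ conflicts, and at least $\sigma$ of them contain no missing variable. All summands of these $\sigma$ conflicts are in the span, so the secret is revealed.

(b) Let $\tau$ trigger no conflict with $Q$. Put $\kappa^v:=(\tau(v_1),\dots,\tau(v_t))$ and $a(v,\xi):=\langle\gamma_\xi,\kappa^v\rangle\in\Lambda$. Let values of the secret be given. Every conflict has a member that is a false literal or a token outside $Q$. We can therefore make all summands of true literals and of tokens in $Q$ vanish. Next, set the new entries of each vector $f$ so that $f=z\kappa^v$. This also holds in entry $j$: either $(v_j,b)$ is true and $z=0$, or it is false and $\kappa^v_j=1-b$. Now all forms in the lists $\Phi(g,a(g))$ vanish.
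\end{proof}

\subsubsection{The Reduction}

The leader should only be able to buy a token as a whole. Given forms $f_1,\dots,f_b$ with $b\ge1$, their \emph{bundle} consists of the $2b$ forms
\[
\sum_{i=1}^b\bigl(\xi^{i-1}u_i+\xi^{b+i-1}f_i\bigr),\qquad\xi\in[2b],
\]
where $u_1,\dots,u_b$ are new indeterminates. Each of these forms is a leader's item of cost $1/(2bm)$. Suppose that $\El$ consists of one bundle for each token. By the invertibility of Vandermonde matrices, we have:
\begin{enumerate}[label=(B\arabic*)]
\item A complete bundle costs $1/m$ and spans $f_1,\dots,f_b$.
\item Let $X\subseteq\El$ with $c(X)\le k/2$, and let $Q(X)$ be the set of tokens for which $X$ contains more than half of the bundle. Then $|Q(X)|\le km$. For any values of the old indeterminates at which the forms $f_i$ of all tokens in $Q(X)$ vanish, the $u_i$ can be chosen such that all forms in $X$ vanish.
\end{enumerate}
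In (B2), take $u=0$ for the tokens in $Q(X)$, and solve at most $b$ independent equations for each other token.

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
Apply Lemma~\ref{lem_forms} with $k:=\lceil\ln\ell/\ln\ln\ell\rceil$, and put
\[
h:=kw|\Lambda|,\qquad\rho:=\max\{2,\lceil2kh|\cG|/\sigma\rceil\}=k^{O(1)}.
\]
For $j\in[k]$, \emph{layer} $j$ consists of $n_j:=k\rho^{k-j}$ copies of the system of forms. Each copy has its own auxiliary indeterminates. Each group of each copy has $h$ \emph{slots}, numbered by $[h]$, and each slot has a new indeterminate. So layer $j$ has $N_j:=n_j|\cG|h$ slots.

The layers after $j$ have at most $2N_j/\rho\le\sigma n_j/k$ slots in total. Use the indeterminates of these slots, filled up with zeros, as the coefficients of $\sigma$ polynomials of degree less than $n_j/k$. In the $\nu$-th copy of layer $j$, replace $s_1,\dots,s_\sigma$ by the values of these polynomials at $\nu$. By interpolation, the secrets of any $n_j/k$ copies in layer $j$ span the slot indeterminates of all later layers.

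The items are linear forms, and $M$ is the matroid of their coefficient vectors. For each token $p$, the leader owns the bundle of all forms $\Phi(p)$ from all copies in all layers. The follower owns the following items.
\begin{itemize}
\item Consider slot $i$ of a group $g$ in a copy in layer $j$, with indeterminate $y$. For each label $a$, there is an \emph{offer} $y+\sum_{\mu\in[w]}i^{\mu-1}\phi_\mu$, where $(\phi_1,\dots,\phi_w)$ is the list $\Phi(g,a)$ of this copy. It has cost $1/N_j$ and interval $[3j,3k+3]$.
\item For the same slot, there is a \emph{blocker} $y$ with cost $0$ and interval $[3j+1,3j+2]$.
\item Every indeterminate is a further item with cost $0$ and interval $[3k+4,3k+5]$. These items ensure that $\Ef$ spans $M$.
\end{itemize}
For an offer $e$, the set $L(e)$ consists of the blockers of the earlier layers, and the offers of the earlier layers precede $e$ in $<$. Since $\rho^k=\ell^{O(1)}$, the instance can be written down in polynomial time. In particular, $r\le\ell^{O(1)}$ and thus $k=\Omega(\ln r/\ln\ln r)$. It suffices to show that $\OPT>k/2$ in a no-instance and $\OPT\le8$ in a yes-instance.

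\emph{No-instances.}
Let $X$ be feasible with $c(X)\le k/2$, and let $a$ be the map of Lemma~\ref{lem_forms}(b) for $Q(X)$. In every copy and for every slot of a group $g$, put the offer with label $a(g)$ into $I$. Then $c(I)=k$, and we show that $I$ is attainable for $X$.

Fix $e\in I$. Give the indeterminate of its slot the value $1$ and all other slot indeterminates the value $0$. This determines the secrets of all copies. In each copy, choose the auxiliary indeterminates so that all lists $\Phi(p)$, $p\in Q(X)$, and $\Phi(g,a(g))$, $g\in\cG$, vanish. By (B2), we can make $X$ vanish as well. Each offer in $I$ now has the value of its slot indeterminate. Hence $e$ has value $1$, while all forms in $X\cup L(e)\cup I_{<e}$ have value $0$. So $e$ is not in their span. It follows that $\val(X)\ge k$.

\emph{Yes-instances.}
Let $Z$ consist of the complete bundles of the set $Q$ from Lemma~\ref{lem_forms}(a), so that $c(Z)=1$. Let $I$ be a set of offers that is attainable for $Z$, and let $I_j$ be its part in layer $j$. All other follower's items have cost $0$.

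Call a group of a copy \emph{open} if $I$ contains at least $w$ of its offers with a common label. Call a copy open if at least $|\cG|/k$ of its groups are open, and a layer open if at least $n_j/k$ of its copies are open.

A group that is not open contributes at most $w|\Lambda|=h/k$ offers to $I$. Every group contributes at most $h+w|\Lambda|\le2h$ offers, because $I$ is independent and the offers of the group lie in a space of at most this dimension. Thus $c(I_j)\le2$ for all $j$. In a layer that is not open, at most a fraction $2/k$ of the groups is open, so that
\[
c(I_j)\le\frac1k+2\cdot\frac2k=\frac5k.
\]
If no layer is open, then $c(I)\le5$. Otherwise, let $j$ be the first open layer, and let $W$ be the span of $Z$, $I_j$, and the blockers of layer $j$. For each open group $g$ in this layer, subtracting the blockers from $w$ offers with a common label $a$ and interpolating shows that $\Phi(g,a)\subseteq W$. By (B1) and Lemma~\ref{lem_forms}(a), the space $W$ contains the secret of each open copy. It therefore contains the slot indeterminates of all later layers.

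Let $j'>j$. For each $e\in I_{j'}$, the span of $Z\cup L(e)\cup I_{<e}$ contains $W$. Hence $I_{j'}$ is linearly independent modulo $W$. Modulo $W$, all offers of layer $j'$ are combinations of the $n_{j'}|\cG||\Lambda|w=N_{j'}/k$ forms in the lists $\Phi(g,a)$ of that layer. So $c(I_{j'})\le1/k$. Altogether $c(I)\le5+2$, and $\OPT\le\val(Z)\le8$ by Remark~\ref{rem_union}.
\end{proof}

\section{Other Types of Uncertainty Sets}\label{sec_other}

We finally show that Theorem~\ref{thm_upper} does not extend to budgeted uncertainty, and that Theorem~\ref{thm_nominal} does not extend to discrete uncertainty, under standard complexity assumptions. Neither proof depends on how the follower breaks ties.

\subsection{Budgeted Uncertainty}

Here $\U$ consists of all $d$ with $d^-\le d\le d^+$ that differ from $d^-$ in at most $\Gamma$ items, where $\Gamma$ is part of the input.

\begin{theorem}\label{thm_budget}
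There is a constant $\varepsilon>0$ such that the \RBMB{} with budgeted uncertainty is \Sig-hard to approximate within $r^\varepsilon$, for matroids given by rational matrices.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem_conflict} with $k:=\ell$, and add the conflict $\{(v,0),(v,1)\}$ for each $v\in\cV$. Take a single secret indeterminate $s$ and split it separately for each conflict, as in the proof of Lemma~\ref{lem_forms}. For each token, the leader owns the bundle of its summands.

Put $B:=(|\cV|+1)(D+1)$ and $\Gamma:=|\cV|B$. A literal has at most $D+1$ summands $z_1,z_2,\dots$. For each literal, the follower owns the $B$ items $\sum_ji^{j-1}z_j$, $i\in[B]$, with cost $0$ and interval $[0,2]$. Any $D+1$ of them span all summands of the literal. He also owns the item $s$ with cost $k$ and interval $[1,1]$, and each indeterminate as an item with cost $0$ and interval $[3,3]$.

In a yes-instance, the leader buys the bundles of $Q$ at cost $1$. In a given scenario, call a literal \emph{intact} if at least $D+1$ of its items have $d=0$. Since $(|\cV|+1)(B-D)>\Gamma$, at least $|\cV|$ literals are intact. So they include both literals of some variable, or they form an assignment. In both cases, all summands of some conflict are spanned before the follower reaches $s$. Hence $\OPT\le1$.

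In a no-instance, let $c(X)\le k/2$, and let $\tau$ trigger no conflict with $Q(X)$. The adversary sets $d=2$ on the $\Gamma$ items of the false literals. By the splitting property and (B2), there are values of the indeterminates with $s=1$ for which $X$ and the items of all true literals vanish. So the follower selects the item of cost $k$, and $\OPT>k/2$. As $r\le\ell^{O(1)}$, the claim follows.
\end{proof}

\subsection{Discrete Uncertainty}

In \emph{minimum label cover}, we are given a bipartite graph, a label set $\Lambda$, and a map $\pi_{uv}\colon\Lambda\to\Lambda$ for each edge $(u,v)$. We seek a smallest set of vertex-label pairs that, for each edge $(u,v)$, contains $(u,a)$ and $(v,\pi_{uv}(a))$ for some $a$. For instances of size $N$ and any $\varepsilon>0$, there is no polynomial-time $2^{\log^{1-\varepsilon}N}$-approximation unless NP has quasipolynomial-time algorithms~\cite{Raz98,Kor01}.

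\begin{theorem}\label{thm_discrete}
For graphic matroids and every $\varepsilon>0$, problem~\eqref{eq_RBMBP} with discrete uncertainty has no polynomial-time $2^{\log^{1-\varepsilon}r}$-approximation, unless NP has quasipolynomial-time algorithms.
\end{theorem}

\begin{proof}
For each pair $(v,a)$, create two vertices $(v,a)^-$ and $(v,a)^+$, joined by a leader's edge of cost $1$. Add two vertices $s$ and $t$. The follower owns a complete graph with edges of cost $0$, and one more edge $\{s,t\}$ whose cost exceeds the number of leader's edges.

There is one scenario for each edge $(u,v)$ of the label cover instance. Its order starts with the edges
\[
\{s,(u,a)^-\},\qquad\{(u,a)^+,(v,\pi_{uv}(a))^-\},\qquad\{(v,a)^+,t\}\qquad(a\in\Lambda),
\]
continues with the expensive edge, and ends with all other edges. The follower skips the expensive edge if and only if the leader has bought the edges of $(u,a)$ and $(v,\pi_{uv}(a))$ for some $a$. Hence a label cover $X$ has value $|X|$, and every other solution is worse than buying all leader's edges.
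\end{proof}

\section{Conclusion}\label{sec_conclusion}

For bilevel matroid problems with nonnegative leader's costs, interval uncertainty in the follower's objective can be removed at a logarithmic loss. For matroids given by rational matrices, and with an exact solver for the problem without uncertainty, the best possible loss has order $\log r/\log\log r$ unless the polynomial hierarchy collapses.

Several questions remain. Representability enters Theorem~\ref{thm_upper} only through Lemma~\ref{lem_several}, and we do not know whether this lemma holds for all matroids. For them, our bounds on the loss are $\Omega(\log r/\log\log r)$ and $O(\log r)$. The lower bound relies on interpolation and does not cover binary or graphic matroids, where a constant loss, as for selection~\cite{Hen25a}, may be possible. Finally, it would be interesting to know whether Algorithm~\ref{alg_generation} can be made deterministic.

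\end{document}
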